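# PATTERN RECOGNITION BY MEMORYLESS TURNING RULES TAKES EXPONENTIALLY LONG WHEN THE MARGIN IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Two unknown subsets of the unit ball of a Euclidean space are separated by a hyperplane with margin $\gamma$. Patterns arrive independently, and each must be classified before its class is revealed. Albert [2] proved that the error probability tends to zero for a procedure which remembers only a unit normal and a point of its current hyperplane. We ask how fast a procedure of this kind can learn.

We consider all rules which do nothing after a correct guess, and which turn the normal by adding a nonnegative multiple of the offending direction and renormalizing. The multiple may be random. Its law may depend in any way on the size of the violation, but not on the time, the dimension or $\gamma$. The hyperplane either passes through the origin or, as in [2], through the last misclassified pattern. In the second case we require each turn to overshoot, as Albert's does.

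For each such rule and every sufficiently small $\gamma$, we construct a problem of margin $\gamma$, satisfying all the assumptions of [2], on which the expected proportion of errors among the first
$$\exp\big(c\,\gamma^{-2}/\log^4(1/\gamma)\big)$$
guesses is at least $1/2000$. Here $c>0$ depends on the rule, and the dimension may be exponentially large. The perceptron, which also remembers the length of its weight vector, makes only $O(\gamma^{-2})$ errors on the same problem.

The exponent 2 is sharp: a randomized variant of Albert's rule needs only $\exp(O(\gamma^{-2}\log\log(1/\gamma)))$ trials.

## 2. Mathematical formulation

A *problem* consists of disjoint sets $X_0,X_1$ in a finite dimensional Euclidean space and a probability measure on their union. Observations are drawn independently from this measure. Write $M_n$ for the number of wrong guesses in the first $n$ trials.

Theorem 5 of [2] implies that $EM_n/n\to0$ on each problem satisfying its assumptions, but it supplies no rate. The natural improvement would be a rate depending only on the separation of the classes, and polynomially so. The perceptron has such a rate, by Novikoff's theorem [15]. We shall see that Albert's procedure does not, and that it cannot acquire one by a better choice of the angle through which it turns.

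## 3. The assumptions

**ASSUMPTION A($\gamma$).** Both sets lie in the unit ball. For some unit vector $u$ and real $t_0$, we have $(u,z)\ge t_0+\gamma$ on $X_0$ and $(u,z)\le t_0-\gamma$ on $X_1$.

We then say that the problem has *margin* $\gamma$. It is *centered* if one can take $t_0=0$.

**ASSUMPTION B.** Both classes have positive probability, as does every open set which meets $X_0\cup X_1$.

**ASSUMPTION C.** With probability one, an observation lies on no supporting hyperplane of its class that faces the other class and separates the two.

Assumption A($\gamma$) implies Albert's $A_1$, $A_2$ and $C_2$, and the other two are his B and $C_1$. A problem satisfying all three is *admissible*. Assumption C is automatic when $X_0$ and $X_1$ are open.

## 4. The procedures

**DEFINITION.** A *turning law* assigns measurably to each $v\in[0,1]$ a probability distribution on $[0,\infty)$. Let $\xi,x$ be unit vectors with *violation* $v=-(\xi,x)\ge0$. To *turn $\xi$ along $x$* is to draw $\eta$ afresh from the distribution assigned to $v$ and replace $\xi$ by
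$$(\xi+\eta x)/\|\xi+\eta x\|.$$
The law *overshoots* if $\eta>v$ almost surely whenever $v>0$.

Since $v$ is the only orthogonal invariant of the pair $\xi,x$, this describes every choice of a nonnegative multiplier from that pair which uses neither coordinates nor a clock. No continuity or moment condition is imposed. Each law gives two procedures.

*Fixed pivot* (for centered problems). The direction of an observation $Z$ is $Z/\|Z\|$ if $Z\in X_0$, and $-Z/\|Z\|$ otherwise. Start with $\xi$ equal to the direction of a preliminary observation. Guess $X_0$ when $(\xi,Z)\ge0$, and $X_1$ otherwise. After an error, turn along the direction of $Z$.

*Moving pivot.* The direction of a pair $z_0\in X_0$, $z_1\in X_1$ is $(z_0-z_1)/\|z_0-z_1\|$. Start with one preliminary observation from each class. Let $\xi$ be their direction, and let the pivot $w$ be one of them. Guess $X_0$ if $(\xi,Z-w)>0$, guess $X_1$ if it is negative, and guess the class of $w$ if it is zero. After an error, turn along the direction of the pair $Z,w$ if their classes differ. Then, whether or not they differ, replace $w$ by $Z$.

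Every direction satisfies $(u,x)\ge\gamma$. Hence $(u,\xi)$ stays positive and all turns are well defined.

Albert's procedure is the moving pivot with $\eta=2v$, apart from the treatment of ties. Our lower bound holds for his treatment too.

With a fixed pivot, constant ratios $\eta/v$ give the relaxation methods of Agmon [1] and Motzkin and Schoenberg [14]. The choices $\eta=v$ and $\eta=2v$ reappear in the modified perceptrons of [7] and [10]. The latter makes $O(d\log(1/\epsilon))$ errors before reaching error probability $\epsilon$ under the uniform distribution on a sphere in $R^d$. Leventhal and Lewis [13] prove geometric decay of the distance to the solution set for randomized relaxation, but a small distance does not imply a small error probability. Goffin's lower bound for relaxation [12] is exponential in the length of the input, whereas ours is exponential in the inverse margin.

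Finite convergence can be obtained from a known margin or from a schedule of step sizes; see Polyak [16] and Bauschke and Tung [6]. The overshoot in Theorem 2 is a randomized form of Polyak's device. Lower bounds for time-invariant step sizes [3], for unknown parameters [8] and for the number of bits of memory [9] are known in other models, and the penalties there are at most polynomial. We know of no earlier lower bound, superpolynomial in $1/\gamma$, for all turning laws.

The lemmas are collected in the Appendix. A tag such as (L1, T2) after a proof lists the lemmas and theorems it uses.

## 5. The main results

Unless called absolute, constants may depend on the turning law. The following notion lets us treat both pivots together.

**DEFINITION.** Let $P$ be a probability measure on a unit sphere. It has *margin* $\gamma$ if $(u,x)\ge\gamma$ on its support for some unit $u$.

A *$P$-chain* is an adapted sequence $\xi_0,\xi_1,\dots$ in which $\xi_0$ has law $P$, and each step is either idle or a turn with positive violation. We require that, given the past,
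$$\tfrac14P(A)\le\Pr[\text{the next step is a turn along a point of }A]\le P(A)\tag{1}$$
for all Borel sets $A\subset\{x:(\xi_t,x)<0\}$. As an exception, the chain is halted for good if ever $P\{x:(\xi_t,x)=0\}>0$.

The measure $P$ is *$n$-hard* if, for every $P$-chain, the expected number of turns in the first $n$ steps is at least $n/600$.

**DEFINITION.** For $0<r\le\frac12$, let $\rho$ be uniform on $[1,2]$, draw $\eta$ for the violation $\rho r$, and put $\lambda_r=\eta/r$. The scale $r$ is *$\Lambda$-bold* if
$$E[\min(\lambda_r,\Lambda)^2]>B,$$
where $B\ge1$ is the absolute constant fixed in the proof of Lemma 3.

**THEOREM 1.** *Take any turning law with the fixed pivot, or any overshooting law with the moving pivot. There is $c_0>0$ such that, for every sufficiently large $n$, some admissible problem of dimension $O(n^3)$ and margin*
$$c_0(\log n)^{-1/2}(\log\log n)^{-2}$$
*has $EM_n\ge n/2000$. For the fixed pivot the problem is centered.*

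**PROOF.** By Lemma 1 it suffices to find, for every large $n$, an $n$-hard measure with margin and dimension of these orders. There are three cases.

*Case 1.* $\liminf_{r\to0}E\min(\lambda_r,1)=0$. The rule almost ignores certain small violations. Lemma 2 gives an $n$-hard measure of margin $1/8$.

*Case 2.* For some $\Lambda,R\ge1$, the interval $[r/R,r]$ contains a $\Lambda$-bold scale whenever $r$ is small enough. The rule overreacts at these scales, and its turns erase what it has learned. Lemma 3 gives an $n$-hard measure with margin of order $(\log n)^{-1/2}$.

*Case 3.* Neither holds. Since $E\min(\lambda,1)\le\theta+\Pr[\lambda\ge\theta]$, there is $\theta\in(0,1)$ such that
$$\Pr[\lambda_r\ge\theta]\ge\theta\quad\text{for all small }r.\tag{2}$$
Moreover,
$$\text{for all }\Lambda,R\ge1\text{ there are arbitrarily small }r\text{ with no }\Lambda\text{-bold scale in }[r/R,r].\tag{3}$$
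On these intervals the rule responds roughly in proportion to the violation. Lemma 5 arranges about $\log_2n$ groups of patterns, each half as frequent as the one before, so that correcting an error in one group pushes the preceding group back toward error. This gives an $n$-hard measure of the required margin. q.e.d. (L1, L2, L3, L5)

On these problems the perceptron, with a constant coordinate appended, makes $O(\log n\,(\log\log n)^4)$ errors in all [15].

**THEOREM 2.** *Let $\eta=2v+2^{-J}$, where $\Pr[J=j]=1/(j(j+1))$ for $j\ge1$. There is an absolute constant $C$ such that, for either pivot and every problem of margin $\gamma\le\frac14$ (centered, if the pivot is fixed),*
$$EM_n\le(1+\log n)\exp\big(C\gamma^{-2}\log\log(1/\gamma)\big).$$

**PROOF.** Put $z=(u,\xi)\in(0,1]$ and $h=2^{-J}$. Since $\|\xi+\eta x\|^2=1+\eta h$, a turn replaces $z$ by
$$z'\ge\frac{z+\eta\gamma}{1+\eta h/2}.$$
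Let $j=\lceil\log_2(1/\gamma)\rceil$. If $J=j$, then $\gamma/2<h\le\gamma$, so
$$z'-z\ge\frac{\eta(\gamma-h/2)}{1+\eta h/2}\ge\frac{\gamma^2}8 .$$
Thus $\ell=\lceil8/\gamma^2\rceil$ consecutive turns cannot all have $J=j$. Draw the values of $J$ in advance, divide them into blocks of length $\ell$, and wait for the first block consisting entirely of $j$'s. This shows that the expected total number of turns is at most $F=\ell\,(j(j+1))^\ell$.

With the fixed pivot every error is a turn. With the moving pivot, $\xi$ and the class of $w$ are constant between turns. Before the next turn, the $s$th observation after a turn (or after the start) can cause a translation only if it sets a strict record for $(\xi,\cdot)$ among those of the $s$ observations that lie in the class of $w$. The record is a minimum for $X_0$ and a maximum for $X_1$. By exchangeability this has probability at most $1/s$. Hence $EM_n\le F+(F+1)(1+\log n)$. q.e.d.

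**COROLLARY.** *Let the training period $T(\gamma)\le\infty$ be the least $N$ such that $EM_n<n/2000$ for all $n\ge N$ and all admissible problems of margin $\gamma$ (centered, if the pivot is fixed). Every procedure in Theorem 1 satisfies*
$$\log T(\gamma)\ge c_1\gamma^{-2}/\log^4(1/\gamma)$$
*for some $c_1>0$ and all small $\gamma$. The procedures of Theorem 2 have $T(\gamma)=\exp(\gamma^{-2+o(1)})$.*

**PROOF.** Take $n=\lfloor\exp(c_1\gamma^{-2}/\log^4(1/\gamma))\rfloor$ with $c_1=c_0^2/16$. For small $\gamma$ the margin in Theorem 1 is at least $\gamma$, so $T(\gamma)>n$. The law of Theorem 2 overshoots, so both theorems apply to it. q.e.d. (T1, T2)

It matters that the law is chosen before $\gamma$. If $\gamma$ is known, the computation in Theorem 2 shows that $\eta=2v+\gamma$ makes $O(\gamma^{-2})$ turns. We have not treated negative multipliers or changes after correct guesses. We also do not know whether Theorem 1 holds in dimension polynomial in $1/\gamma$.

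For Albert's own law, a short example shows that $T(\gamma)=\infty$ below an absolute constant. Let $e,f,h_1,\dots,h_{n^3}$ be orthonormal and $y=(4e-3f)/10$. Let $P$ give mass $\frac12$ to $f$ and spread the rest evenly over the points $y+\frac{\sqrt3}2h_i$. Its margin in the direction $2e+f$ exceeds $1/5$.

Start at $\xi=f$. All the points $y+\frac{\sqrt3}2h_i$ not yet used in a turn have the same violation $-(\xi,y)$. A reflection along one of them merely halves this violation, because $\|y\|^2=\frac14$. The points already used stay correctly classified, and $(\xi,f)\ge0.64$ throughout. So $P$ is $n$-hard for all large $n$, and Lemma 1 applies. The convergence in Theorem 5 of [2] is therefore not uniform even at a fixed margin.

## APPENDIX—Lemmas

Throughout, $n$ is sufficiently large.

**LEMMA 1.** *If $P$ has margin $\gamma$ and is $\lfloor n/3\rfloor$-hard, then for either procedure in Theorem 1 there is an admissible problem of margin $\gamma/8$, in the same space, with $EM_n\ge n/2000$. For the fixed pivot it is centered.*

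**PROOF.** We first disregard Assumption C. Let $x$ have law $P$, and give each class probability $\frac12$.

For the fixed pivot, let $Z=x/2$ in class zero and $Z=-x/2$ in class one. Until halting, the normals form a $P$-chain.

For the moving pivot, let $Z=x/2$ in class zero and $Z=0$ in class one. Divide the trials into rounds, each ending at the first turn or the first observation equal to $0$. We claim that, until halting, each round begins with $w=0$ or with $w\in X_0$ and $(\xi,w)>0$. This is true at the start.

- Suppose $w=0$. If a point with $(\xi,Z)<0$ precedes the next $0$, the first such point causes a turn and becomes the pivot. Since the law overshoots, the claim persists. Otherwise nothing changes.
- Suppose $w\in X_0$. Observations of class zero cause only translations. When $0$ arrives, the pivot minimizes $(\xi,\cdot)$ among the old pivot and these observations. If this minimum is negative, there is a turn along the minimizer and the pivot becomes $0$. Otherwise $(\xi,w)>0$ still.

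Let $A\subset\{x:(\xi,x)<0\}$. In both cases the round ends with a turn along a point of $A$ if the next two observations are a point of $A/2$ and then $0$. This has probability $P(A)/4$. Conversely, such a turn requires a point of $A/2$ before the next $0$, and the expected number of these is $P(A)$. So the rounds form a $P$-chain. Almost surely, ties before halting involve only points of the same class, and these cause no change under Albert's convention either.

With probability $1-o(1)$, the first $n$ trials contain $\lfloor n/3\rfloor$ complete rounds. For both pivots, therefore, $EM_n\ge n/1800-o(n)$.

Now let $X_0$ and $X_1$ be the open $\gamma/8$-neighborhoods of the two supports. Mix each class distribution with the uniform distribution on its neighborhood, giving the latter weight $n^{-2}$. The new problem is admissible with margin $\gamma/8$. The joint law of the observations used changes by $O(1/n)$ in total variation, so $EM_n$ changes by $O(1)$. q.e.d.

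**DEFINITION.** Let $f$ be a unit vector and let $y$ be a random vector with $\|y\|\le\frac12$, called the *core*. Let $h_1,\dots,h_{n^3}$ be orthonormal, and orthogonal to $f$ and to all values of $y$. The *padded point* is
$$x=\rho y+(1-\rho^2\|y\|^2)^{1/2}h_I,$$
where $\rho$ is uniform on $[1,2]$, the index $I$ is uniform, and $\rho,I,y$ are independent.

Giving each pattern a coordinate of its own is a familiar device; see [11]. Call an index *unused* if it has appeared in no turn. During the first $n$ steps, the used indices have total probability at most $n^{-2}$. If $\xi_0=f$ and $I$ is unused, then $(\xi,x)=\rho(\xi,y)$.

For any index, if $(\xi,y)\ne0$ then at most one $\rho$ gives $(\xi,x)=0$. Thus a chain for a mixture of $f$ and padded points is not halted so long as $(\xi,f)\neq0$ and $(\xi,y)\ne0$ almost surely. This will hold in all states considered in Lemmas 2 and 5.

**LEMMA 2.** *In Case 1 there is an $n$-hard measure of margin $1/8$ and dimension $n^3+2$.*

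**PROOF.** Choose $r<1/20$ with $E\min(\lambda_r,1)\le n^{-5}$, so that $\Pr[\lambda_r>n^{-3}]\le n^{-2}$. Let $e$ be a unit vector orthogonal to $f$. Let $P$ give mass $\frac12$ to $f$ and mass $\frac12$ to the padded point with core $y=e/4-rf$. Its margin in the direction $e+f$ is at least $1/8$.

Suppose $\xi_0=f$. A turn moves $\xi$ by at most $2\eta$. So long as all multipliers have been at most $r/n^3$, we have $\|\xi-f\|\le2r/n^2$, and hence $-(\xi,y)=r(1+O(n^{-2}))$. The law of the violation at an unused index is then within $O(n^{-2})$ in total variation of the uniform law on $[r,2r]$.

By (1), a larger multiplier occurs within $n$ steps with probability $O(1/n)$. Until it does, each step is a turn with probability at least $\frac18-o(1)$. Since $\Pr[\xi_0=f]=\frac12$, the measure is $n$-hard. q.e.d.

The next lemma uses isotropic patterns, the usual setting for studying the residual error caused by steps that are too large; compare [5].

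**LEMMA 3.** *In Case 2 there is an $n$-hard measure of dimension $O(\log n)$ whose margin is at least a constant times $(\log n)^{-1/2}$.*

**PROOF.** For small $r$ put $d=\lceil r^{-2}\rceil$ and $\gamma=r/12$. Let $P$ be the law of
$$x=\gamma u+(1-\gamma^2)^{1/2}\omega,$$
where $u\in R^{d+1}$ is a unit vector and $\omega$ is uniform on the unit sphere of $u^\perp$.

Let $z=(\xi,u)\in[0,\frac12]$. Then $v=-(\xi,x)$ is distributed as $-\gamma z+((1-\gamma^2)(1-z^2))^{1/2}\omega_1$. The density of $\sqrt d\,\omega_1$ converges locally uniformly to the standard normal density, and $\Pr[\omega_1>s]\le e^{-ds^2/2}$ for $s\ge0$ ([4], Lemma 2.2). Consequently, for small $r$ and an absolute $\alpha\in(0,1)$:

- $v/r$ has a density, which is at least $\alpha$ on $[1,2]$;
- $P\{v>0\}\ge\frac13$;
- $P\{v>sr\}\le e^{-s^2/2}$ for $s\ge0$, whence $E(v_+/r)^2\le2$.

Fix $B=160/\alpha$. Suppose $r$ is $\Lambda$-bold and $\Lambda r\le1$.

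Consider a turn with $v\le\frac12$, which takes $z$ to $z'$. The Cauchy–Schwarz inequality and $2v\eta\le2v^2+\eta^2/2$ give
$$\Big(\frac{z'}{\max(z,1/4)}\Big)^2\le\frac{(1+4\gamma\eta)^2}{1-2v\eta+\eta^2}\le\frac{1+128\gamma^2}{1-2v^2}\cdot\frac{1+\eta^2/8}{1+\eta^2/2}.$$
The last factor decreases in $\eta$, and is at most $1-\eta^2/4$ for $\eta\le1$. Hence the right side is at most $e^{r^2\zeta}$, where
$$\zeta=1+4v^2/r^2-\tfrac14\min(\eta/r,\Lambda)^2 .$$
Set $\zeta=0$ at idle steps and after $z$ has first exceeded $\frac12$. Before that time, (1) gives
$$E[\zeta\mid\text{past}]\le9-\alpha B/16=-1.$$
The tail bound on $v$ shows that $E[\zeta^2e^{|\zeta|/16}\mid\text{past}]$ is bounded in terms of $\Lambda$. So there is $\tau=\tau(\Lambda)\in(0,\frac1{16}]$ with $E[e^{\tau\zeta}\mid\text{past}]\le1$ at every step.

Initially $z=\gamma$. Suppose $z$ exceeds $\frac12$ within $n$ steps. Then either some turn up to that time had $v>\frac12$, or the sum of the $\zeta$'s since the last visit of $z$ to $[0,\frac14]$ exceeds $r^{-2}$. A union bound over time intervals bounds the probability by
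$$ne^{-1/(8r^2)}+n^2e^{-\tau/r^2}.$$
Choose a $\Lambda$-bold $r\in[r_n/R,r_n]$, where $r_n=(\tau/(3\log n))^{1/2}$. The bound is then at most $2/n$. While $z\le\frac12$, each step is a turn with probability at least $1/12$. q.e.d.

Case 3 rests on the following process. It has $k$ levels, each holding $m$ numbers which will represent violations. Relay moves pass violations down to the next level, and valve moves keep them from growing. Having $m$ numbers on each level prevents a few lucky moves from interrupting the flow.

**DEFINITION.** Given $K\ge1$, put
$$m=\lceil8\log_2\log_2n\rceil,\qquad\nu=2^{-m},\qquad p_j=\frac{2^{-j}}{4m},$$
$$c=\frac1{48Km},\qquad b=\frac c{35K^3m},\qquad a=\frac b{1300K^3m}.$$
Let $k$ be the least integer with $np_k\le\sqrt\nu$. Then $2\le k\le2\log_2n$.

A *cascade* is an adapted process of real numbers $D_{ji}$, $1\le j\le k$, $1\le i\le m$, all initially equal to 3. At each step at most one move occurs, with some size $S>0$:

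- a *valve* move at $(j,i)$ subtracts $cS$ from $D_{ji}$;
- a *relay* move at $(j,i)$ subtracts $aS$ from $D_{ji}$ and, if $j>1$, adds $bS$ to every $D_{j-1,l}$.

For each of the $2km$ types of move, set $S=0$ when that type does not occur. Put $D^*=(D_{ji})_+$ for a relay and $D^*=(D_{ji}-3)_+$ for a valve. For each type we require, given the past,
$$\Pr[S>0]\le p_j,\qquad ES^2\le KD^*\,ES<\infty,\tag{4}$$
$$\Pr[S\ge D^*/K]\ge p_j/K\quad\text{if }D^*\ge\nu.\tag{5}$$

**LEMMA 4.** *Fix $K$. Uniformly over cascades, the expected proportion of times $0\le t<n$ at which more than $m/8$ of the $D_{1i}$ exceed 1 tends to one.*

**PROOF.** From (4) and $(ES)^2\le p_jES^2$ we get
$$ES\le Kp_jD^*,\qquad ES^2\le K^2p_j(D^*)^2.\tag{6}$$
Moves of different types exclude one another, so their contributions to any expected increment add.

*Step 1. At all times, $E(D_{ji})_+^2\le25$.*

Put $Y_{ji}=(D_{ji}-4)_+^2$. We show by induction on time that all $EY_{ji}\le1$, which suffices.

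Moves at $(j,i)$ never increase $Y=Y_{ji}$. If $Y>0$, then by (5), with probability at least $p_j/K$ a valve move multiplies it by at most $1-c/K$. An addition $s$ from level $j+1$ increases it by at most $2s\sqrt Y+s^2$. By (6), the Cauchy–Schwarz inequality and the induction hypothesis, these additions contribute at most
$$(10bKm+25b^2K^2m)p_j\le35bKmp_j=cp_j/K^2$$
in expectation. The next value of $EY$ is therefore at most $(1-cp_j/K^2)EY+cp_j/K^2\le1$.

*Step 2. A potential.*

Let $g$ be the continuous function which equals 1 on $(-\infty,1]$, falls linearly to $g(2)=\frac14$, and satisfies
$$g'(y)=\frac{\min(y,2^m)}{4my^2}\qquad(y>2).$$
On $[2,\infty)$ it is increasing and concave, and it is at most $\frac14+\frac{(m-1)\log2+1}{4m}\le\frac12$. Also $\frac14\le g\le1$ everywhere, and, away from the two corners,
$$|g'|\le1,\qquad-3\le(\log g)'\le\frac1{2m}.\tag{7}$$
For $y\ge3$ and $s\ge0$ we have
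$$g(y-s)\le g(y)-g'(y)s+12s^2/y^2.\tag{8}$$
For $s\le y/3$ this follows from concavity. For $s>y/3$, use $g(y-s)\le1\le9s^2/y^2$ and $g'(y)s\le s/y\le3s^2/y^2$.

Define
$$\phi_j=\min\big(1,\max_i(D_{ji})_+\big),\qquad\Pi_j=\prod_ig(D_{ji}).$$
Fix $j<k$ and write $D_i=D_{ji}$. Let $N$ be the total amount which relays at level $j+1$ have added so far to each $D_i$. Put
$$X=1+\frac{np_j}{\sqrt\nu},\qquad\beta=\frac{bp_j}{4K^2},\qquad\Phi=\int_0^{(X-N)_+}\prod_ig(D_i+z)\,dz .$$
Initially $\Phi\le X\nu$. We estimate its conditional expected increment in three parts.

(a) *Additions from level $j+1$.* An addition $s$ decreases $\Phi$ by the integral of $\prod_ig(D_i+z)$ over $0\le z\le\min(s,(X-N)_+)$.

Suppose $N\le X-1$ and $\phi_{j+1}\ge\nu$. By (5), with probability at least $p_j/(2K)$ there is an addition of at least $s_0=b\phi_{j+1}/K$. Since $s_0\le1/(6m)$, (7) shows that the integrand is at least $\Pi_j/2$ on $[0,s_0]$. Thus in all cases the expected decrease is at least
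$$\beta\big(\Pi_j\phi_{j+1}-\nu-1_{\{N>X-1\}}\big).$$

(b) *Moves at $(j,i)$ when $D_i\le2^m$.* Fix the type of move. Let $s$ be the amount subtracted from $D_i$, and put $y=D_i+z$. If $y\ge3$, then (4) and $a\le c$ give $Es^2\le cK\min(y,2^m)Es$. Since $12cK=1/(4m)$, (8) yields $Eg(y-s)\le g(y)$.

Only $y<3$ can therefore contribute positively. This requires a relay move, $0<D_i<3$ and $z<3$. Then $D_i\le3\phi_j$, so $Es\le3aKp_j\phi_j$. Also, by (7),
$$\prod_{l\ne i}g(D_l+z)\le4e^{3/2}\Pi_j\le18\Pi_j.$$
Integrating over $z<3$ and summing over $i$ bounds the expected increase by
$$162\,maKp_j\phi_j\Pi_j\le\tfrac12\beta\phi_j\Pi_j .$$

(c) *Moves at $(j,i)$ when $D_i>2^m$.* The total downward variation of $g$ is less than 1, so $\int(g(y-s)-g(y))_+\,dy\le s$. The other factors are at most 1. By (6), the expected increase is at most $2cKp_jD_i\le\nu p_jD_i^2$.

*Step 3. Summation.*

Let $\langle\cdot\rangle$ denote expectation averaged over $0\le t<n$. By (6) and Step 1, the final value of $N$ has mean at most $\frac52bKm\,np_j\le np_j$. It exceeds $X-1$ with probability at most $\sqrt\nu$. Since $j<k$, we have $X\le2np_j/\sqrt\nu$. Also $p_j/\beta=O(m^2)$.

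Sum (a), (b) and (c) over time, and use $\Phi\ge0$ and Step 1. This gives
$$\big\langle\Pi_j(\phi_{j+1}-\tfrac12\phi_j)\big\rangle\le\nu+\sqrt\nu+\frac{25m\nu p_j}\beta+\frac{X\nu}{n\beta}\le\delta,\tag{9}$$
where $\delta=C_Km^2\sqrt\nu$ and $C_K\ge2$ depends only on $K$.

If $\Pi_j<1$ then $\phi_j=1$. Hence, always,
$$\phi_{j+1}-\phi_j\le\Pi_j(\phi_{j+1}-\phi_j)\le\Pi_j(\phi_{j+1}-\tfrac12\phi_j).$$
By (9), $\langle\phi_j\rangle\ge\langle\phi_{j+1}\rangle-\delta$.

Level $k$ makes a move within $n$ steps with probability at most $2mnp_k\le\delta$, and until it does, $\phi_k=1$. It follows that $\langle1-\phi_2\rangle\le(k-1)\delta$. Using (9) once more,
$$\tfrac12\langle\Pi_1\rangle\le\big\langle\Pi_1(\phi_2-\tfrac12\phi_1)\big\rangle+\langle1-\phi_2\rangle\le k\delta .$$
If at most $m/8$ of the $D_{1i}$ exceed 1, then $\Pi_1\ge2^{-m/4}$. The expected proportion of such times is thus at most
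$$2^{m/4}\cdot2k\delta=O(km^22^{-m/4})=O(m^2/\log n),$$
which tends to zero. q.e.d.

**LEMMA 5.** *In Case 3 there is an $n$-hard measure of dimension $O(n^3)$ whose margin is at least a constant times $(\log n)^{-1/2}(\log\log n)^{-2}$.*

**PROOF.** Take $\theta$ from (2), and use the cascade parameters for $K=64B/\theta^2$.

*Choice of scales.* Put $\Delta=3(1+2n)^n$. Choose $\kappa>0$ so small that
$$\kappa m(3+\Delta)\le\nu/32 .$$
Define $\sigma_1<\dots<\sigma_k$ from $\sigma_k$ by $\sigma_{j-1}=(a\kappa/b)\sigma_j$. The ratio of the endpoints of
$$\mathcal I=\big[\sqrt a\,\sigma_1\nu/(2n^2),\ 2\sigma_k\Delta\big]$$
does not depend on $\sigma_k$. By (3) we can therefore choose $\sigma_k$ so that $\mathcal I$ contains no $n$-bold scale, (2) holds on $\mathcal I$, and
$$n^2\sigma_k\Delta\le\nu/100,\qquad3\sigma_k\le\tfrac14(km)^{-1/2}.$$
For $r\in\mathcal I$ it follows that
$$E[\lambda_r^2;\ \lambda_r\le n]\le B,\qquad\Pr[\lambda_r>n]\le B/n^2,\qquad\Pr[\theta\le\lambda_r\le n]\ge\theta/2.\tag{10}$$

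*The measure.* Let $f$ and the vectors $e_{ji}$, $1\le j\le k$, $1\le i\le m$, be orthonormal, and put $e_{0l}=0$. Let $U$ be uniform on $[\nu/8,\nu/4]$. For each $(j,i)$, give mass $p_j$ to the padded point with each of the following cores:
$$\text{valve:}\quad y=\sqrt c\,\big(e_{ji}+\sigma_jUf\big),$$
$$\text{relay:}\quad y=\sqrt a\,\Big(e_{ji}-\kappa\sum_le_{j-1,l}+\sigma_j(U-3)f\Big).$$
All cores have norm below $\frac12$. Give the remaining mass, which exceeds $\frac12$, to $f$. This defines $P$.

Let $u=(f+(km)^{-1/2}\sum e_{ji})/\sqrt2$. Since $\kappa m\le\frac14$, every point of the support satisfies
$$(u,x)\ge\big(a/(8km)\big)^{1/2}.$$
As $a$ is of order $m^{-3}$, this is the asserted margin.

*Coordinates.* Condition on $\xi_0=f$. Write $\xi=W/\|W\|$, where $W=f$ initially and a turn adds $\eta\|W\|x$ to $W$. Put
$$W_f=(W,f),\qquad D_{ji}=3-(W,e_{ji})/\sigma_j .$$
Let $q=c$ for a valve and $q=a$ for a relay. Then $(W,y)=-\sqrt q\,\sigma_jG$, where
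$$G=D_{ji}-3-UW_f\qquad\text{(valve)},$$
$$G=D_{ji}-UW_f+3(W_f-1)+\kappa\frac{\sigma_{j-1}}{\sigma_j}\sum_l(3-D_{j-1,l})\qquad\text{(relay)}.$$
The last term is absent for $j=1$.

At an unused index the violation is $\rho r$, with $r=\sqrt q\,\sigma_jG/\|W\|$. A turn along such a point, with $\lambda=\eta/r$, adds $\lambda\sqrt q\,\sigma_jG\,x$ to $W$. Its effect on the $D$'s is exactly a valve or relay move at $(j,i)$ of size
$$S=\rho\lambda G .$$

*Regular turns.* Call a turn along a padded point *regular* if its index is unused, $G\ge\nu/n^2$ and $\lambda\le n$. We claim that, after $t\le n$ steps with only regular turns,
$$\max|D_{ji}|\le3(1+2n)^t,\qquad\|W-f\|\le t\nu/(100n).\tag{11}$$
Indeed, (11) implies that the last two terms in the relay formula total at most $\nu/16$ in absolute value, and that $UW_f\in[\nu/16,3\nu/8]$. For both types, therefore,
$$G\le D^*,\qquad\text{and}\qquad G\ge D^*/2\ \text{ if }D^*\ge\nu.\tag{12}$$
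A further regular turn changes each $D$ by at most $2n\max|D_{ji}|$ and moves $W$ by at most $n\sigma_k\Delta$. This proves (11) by induction.

Under (11), the point $f$ is never violated, and $G\ge\nu/n^2$ implies $r\in\mathcal I$. For each type, $G$ is an affine function of $U$ and has density at most $16/\nu$. By (1) and (10), the conditional probability of an irregular turn at the next step is at most $(1+16+B)/n^2$. Thus all turns in the first $n$ steps are regular with probability $1-O(1/n)$.

*The cascade.* Define a second process, which follows the chain until its first irregular turn and omits that turn. Thereafter it draws points independently from $P$, draws multipliers from the turning law, and carries out only the regular turns. It satisfies (11) for all $t\le n$. We check that its $D$'s form a cascade.

Fix a type and condition on the past. Let $\tilde G=G\,1_{\{G\ge\nu/n^2\}}$, and let $\mu$ be its mean over $U$. Under $P$, given an unused index and a value of $U$ with $\tilde G>0$, the variable $\lambda$ has the law of $\lambda_r$ for some $r\in\mathcal I$.

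The upper bound in (1), with (10) and (12), gives
$$\Pr[S>0]\le p_j,\qquad ES^2\le4Bp_jD^*\mu .$$
At least half of the indices are unused, so the lower bound in (1) gives
$$ES\ge\frac{\theta^2}{16}p_j\mu,\qquad\Pr[S\ge\theta D^*/2]\ge\frac\theta{16}p_j\quad\text{if }D^*\ge\nu .$$
These inequalities imply (4) and (5) for our $K$.

*Counting turns.* Apply Lemma 4 to the second process. For an expected proportion $1-o(1)$ of the first $n$ times, the original chain has made only regular turns and more than $m/8$ of its $D_{1i}$ exceed 1. At such a time, by (12), all relay points belonging to these $D_{1i}$ and having unused indices are violated. Their mass is at least $(1-n^{-2})mp_1/8=(1-n^{-2})/64$.

By (1), the next step is then a turn with probability at least $(1-n^{-2})/256$. Since $\Pr[\xi_0=f]>\frac12$, the expected number of turns is at least $(1-o(1))n/512\ge n/600$. q.e.d. (L4)
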